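# TreeMR: Exact Client Erasure for Federated Learning via Tree Replacement, with Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Model replacement swaps a client's cached model for a new one in order to remove its old contribution from the global model. The removal is only partial, because other clients have already trained on models that contain this contribution. We determine the cost of complete removal, up to logarithmic factors.

Consider $N$ clients with $L$-smooth, $\mu$-strongly convex objectives, condition number $\kappa=L/\mu$, and gradient heterogeneity $\sigma^2$ at the optimum. Whenever a client leaves or changes its data, the server must produce an $\varepsilon$-optimal model as if the old data had never existed. In high dimension and for $\varepsilon\lesssim\sigma^2/L$, the optimal number of uploads per replacement is
$$
\widetilde\Theta\Big(\min\Big\{\frac{\kappa\sigma^2}{\mu N\varepsilon},\ N+\sqrt{N\kappa}\Big\}\Big).
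$$
The second term is the cost of retraining. The first is attained by TreeMR, which caches model–gradient pairs in a binary tree. At the statistical accuracy $\varepsilon=\sigma^2/(\mu N)$ it uses $\widetilde{\mathcal O}(\kappa)$ uploads in any dimension, and its entire state equals that of a run from scratch. The lower bound allows unlimited server memory and computation, and holds even if only the published model must be approximately independent of the past. For smooth convex objectives at accuracy of order $N^{-1/2}$, the optimal cost is $\widetilde\Theta(\sqrt N)$.

## 1 Introduction

A federated learning (FL) system trains one model on data held by many clients. Clients join, leave and revise their data, so much of what the server has aggregated eventually becomes outdated. Some of it may also be withdrawn by its owner, in which case its influence has to be removed.

Asynchronous methods such as FedAsync (Xie et al., 2019) let old contributions decay. MR.AsyncFL (Anonymous) argues that they should be removed. It writes the global model as a convex combination of cached client models and overwrites a client's entry when a new one arrives. Its authors have in mind large open systems whose client pool changes over time.

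However, overwriting removes only the direct term. An old upload also affects every model that was downloaded while it was in the cache, and every gradient computed at such a model. Retraining removes these indirect effects but repeats all the work. This raises the question studied here: how many uploads does it take to replace a contribution completely? Our contributions are as follows.

- We propose TreeMR, in which each sampled client influences only one leaf-to-root path of a tree of cached computations. After a replacement, the server's state is exactly the one that training from scratch would produce.
- We prove that TreeMR has the statistical rate $\mathcal O(\sigma^2/(\mu N))$ with $\widetilde{\mathcal O}(\kappa)$ uploads per replacement. To our knowledge, earlier exact methods for this class have cost polynomial in $N$ at this accuracy, even for constant $\kappa$.
- We prove a matching lower bound for all protocols. It shows that approximate erasure is no cheaper than exact erasure in high dimension, and it identifies when retraining is optimal. For $\kappa\le N$, an amortized version holds with deletions alone.
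- We deduce the optimal cost for smooth convex objectives. At accuracy of order $N^{-1/2}$ it is $\widetilde\Theta(\sqrt N)$, compared with the earlier $\widetilde{\mathcal O}(\min\{N,\sqrt{Nd}\})$ in dimension $d$.

## 2 Related Work

### 2.1 Removing Contributions via Caching and Sharding

Mishchenko et al. (2020) average the latest worker models with fixed weights, and MR.AsyncFL uses recency weights. Mavrothalassitis et al. (2024) maintain an accurate minimizer while new components arrive. None of these methods makes the model independent of the past. That requirement is known as history independence for data structures (Naor & Teague, 2001) and as exact unlearning in machine learning. Tao et al. (2026) formalize it for client additions and removals in one-shot FL.

Sharding (Bourtoule et al., 2021) confines each data point to one sub-model. Averaging sub-models preserves the statistical rate under additional smoothness of the Hessian, with shards of size polynomial in $N$ (Zhang et al., 2013). Recomputing one path of a tree of summaries is also a familiar device, used for deletion in $k$-means by Ginart et al. (2019).

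Our algorithmic contribution is a summary that can be merged repeatedly without losing the statistical rate. It uses the gradient differences of SVRG and SARAH (Johnson & Zhang, 2013; Nguyen et al., 2017). Frostig et al. (2015) applied such differences sequentially to reach the statistical rate in one pass.

### 2.2 Removing Contributions via Stability

Ullah et al. (2021) obtain exact unlearning from total-variation stability. The closest result to ours is by Ullah & Arora (2023). For smooth Lipschitz convex losses, they reach population risk $\widetilde{\mathcal O}(N^{-1/2}+\sqrt d/(N\varrho))$ at a fraction $\widetilde{\mathcal O}(\varrho)$ of the retraining cost. The optimal risk then requires $\varrho\approx\sqrt{d/N}$, so the saving disappears when $d\ge N$. The approximate methods of Neel et al. (2021) and Sekhari et al. (2021) add noise and also pay for the dimension.

Existing lower bounds concern stable algorithms (Ullah et al., 2021) or procedures that start from a trained model (Van Waerebeke et al., 2025). Ours allow the server to keep any data structure. They combine fingerprinting (Bun et al., 2014; Dwork et al., 2015), chain constructions for finite sums (Woodworth & Srebro, 2016), and the determinant argument behind the eluder dimension (Russo & Van Roy, 2013).

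## 3 TreeMR: Federated Learning with Tree Replacement

### 3.1 Problem Setup

The system has $N$ client slots. A *population* $S=(F_1,\dots,F_N)$ assigns an objective $F_i:\mathbb R^d\to\mathbb R$ to each slot. The goal is to solve
$$
\min_{w\in\mathcal W}F(w):=\frac1N\sum_{i=1}^NF_i(w),\tag{1}
$$
where $\mathcal W$ is closed, convex and contains $0$. We write $w^*$ for the minimizer and $\mathcal E(w)=F(w)-F(w^*)$.

A *replacement* gives one slot a new objective. A *deletion* is a replacement by the *empty* objective $\frac\mu2\|w\|^2$. In regularized training, this sets the client's loss to zero. A client joins by taking an empty slot.

### 3.2 System Overview and Communication Protocol

The server has a random seed and unlimited memory and computation. It operates as follows.

1. **Upload.** The server sends a point $w$ to a slot $i$ of its choice and receives $\nabla F_i(w)$, or equivalently the local model $w-\eta\nabla F_i(w)$. This is its only access to the objectives.
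2. **Initialization.** Given an initial population, the server collects uploads and publishes a global model.
3. **Replacement.** The server is told which slot has changed, collects uploads and publishes a new model.

A *history* is an initial population followed by finitely many replacements, all fixed independently of the seed. The *replacement cost* $Q$ is the supremum, over histories, of the expected number of uploads in the last replacement. Throughout, $a:=10^{-9}$, and $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 1 (Erasure).** A protocol is *exactly erasing* if, for every seed and every history ending in $S$, its entire state equals its state after initialization on $S$.

It is *approximately erasing* if, for every such history, the published model $w$ and the model $w^\circ$ published after initialization on $S$ satisfy
$$
\Pr(w\in E)\le3\Pr(w^\circ\in E)+\frac a{N^2},\qquad
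\Pr(w^\circ\in E)\le3\Pr(w\in E)+\frac a{N^2}\tag{2}
$$
for all Borel sets $E$.

Exact erasure implies (2). Our upper bounds satisfy the stronger notion, and our lower bounds assume only the weaker one.

### 3.3 Client Contribution and Global Update

**Indirect Contributions.** Run MR.AsyncFL with $F_2(w)=\frac12\|w\|^2$, step size $\eta\ne1$ and upload order $1,2,2,1$. Client 2 downloads the first global model and later uploads $1-\eta$ times that model. The first upload of client 1 is then overwritten. It nevertheless remains in the fourth global model with coefficient $c_4^{(2)}(1-\eta)c_1^{(1)}\neq0$, where $c_t^{(j)}$ are the recursive weights of that method. To erase cheaply, we therefore limit how many computations depend on each client.

**Cached Pairs.** Take a complete binary tree of height $h$, with leaves at height $0$. Each node $v$ owns $2B$ *sample positions*. The seed assigns each position an independent uniform slot, and the position uses that slot's current objective. The node caches a model $w_v$ and an estimate $g_v$ of $\nabla F(w_v)$. For a sampled objective $f$, define
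$$
G_v(z;f)=\begin{cases}\nabla f(z),&v\text{ a leaf},\\[2pt]
\nabla f(z)+\frac12\sum_{u\text{ child of }v}\big(g_u-\nabla f(w_u)\big),&\text{otherwise.}\end{cases}\tag{3}
$$

**Recursive Update.** Let $f_1,\dots,f_{2B}$ be the samples of $v$, and put $\eta=1/(64L)$ and $q=1-\eta\mu/2$. Starting from $z_0=0$, the node computes
$$
z_t=\operatorname{proj}_{\mathcal W}\big(z_{t-1}-\eta G_v(z_{t-1};f_t)\big),\qquad t=1,\dots,B,\tag{4}
$$
$$
w_v=\frac{\sum_{t=1}^Bq^{-t}z_t}{\sum_{t=1}^Bq^{-t}},\qquad
g_v=\frac1B\sum_{t=B+1}^{2B}G_v(w_v;f_t).\tag{5}
$$
This takes at most $6B$ uploads. The global model is the model at the root.

The cached gradient is what makes merging work. A model trained on few samples is biased, and averaging does not remove bias. The error $g_v-\nabla F(w_v)$ has mean zero however biased $w_v$ is, so averaging two such errors halves their variance.

### 3.4 Algorithm Summary

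**Algorithm 1** TreeMR

**Require:** height $h$, batch size $B$, seed.

**Initialization:**
1. Compute every node by (4)–(5), children before parents.
2. Publish the root model.

**Upon replacement of slot $i$:**
1. Mark every node that samples slot $i$, together with its ancestors.
2. Discard the marked pairs and recompute them by (4)–(5), children before parents.
3. Publish the root model.

The state consists of the seed and the cached pairs. Unmarked pairs do not depend on slot $i$, so TreeMR is exactly erasing. Disjoint subtrees can be processed asynchronously, and communication delays do not affect the result.

## 4 Convergence Analysis

All proofs are in the appendices. We analyze TreeMR with samples drawn independently from any distribution $\mathcal P$ on objectives, with $F=\mathbb E_{f\sim\mathcal P}f$. For problem (1), $\mathcal P$ is uniform on the current population.

**Assumption 1 (Client Objectives).** Every objective is $L$-smooth and $\mu$-strongly convex on $\mathbb R^d$.

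**Assumption 2 (Heterogeneity at the Optimum).** We have $\mathbb E_{f}\|\nabla f(w^*)-\nabla F(w^*)\|^2\le\sigma^2$ and $\|w^*\|\le R$.

Histories range over objectives satisfying Assumption 1. A protocol is *$\varepsilon$-accurate* if $\mathbb E\,\mathcal E(w)\le\varepsilon$ whenever the current population also satisfies Assumption 2. We put
$$
\kappa=\frac L\mu,\qquad\Lambda=\frac{\sigma^2}{\mu\varepsilon},\qquad H=\log\Big(2+\Lambda+\frac{LR}\sigma\Big).
$$

Let $e_v=g_v-\nabla F(w_v)$ and $\mathcal B(z)=\mathcal E(z)-\langle\nabla F(w^*),z-w^*\rangle$. For a leaf, set $\bar e_v=0$ and $V_v=2\sigma^2$. For a node with children $u,u'$, set
$$
\bar e_v=\tfrac12(e_u+e_{u'}),\qquad V_v=2L\big(\mathcal E(w_u)+\mathcal E(w_{u'})\big).
$$

**Lemma 1 (Bound for the Gradient Estimator).** *Under Assumptions 1 and 2, fix $z\in\mathcal W$ and the pairs cached at the children of $v$. For $f\sim\mathcal P$, the vector $G_v(z;f)$ has mean $\nabla F(z)+\bar e_v$ and variance at most $4L\mathcal B(z)+V_v$.*

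Thus $\sigma^2$ enters only at the leaves. For a node $v$ at height $j$, write $E_j=\mathbb E\,\mathcal E(w_v)$ and $\nu_j=\mathbb E\|e_v\|^2$.

**Lemma 2 (Bound for One Level).** *Under Assumptions 1 and 2, let $\tau=37LR^2e^{-B/(128\kappa)}$. Then*
$$
E_0\le\tau+\frac{\sigma^2}{16L},\qquad\nu_0\le\frac{4LE_0+2\sigma^2}B,
$$
*and for $j\ge1$,*
$$
E_j\le\tau+\frac{E_{j-1}}8+\frac{\nu_{j-1}}\mu,\qquad
\nu_j\le\frac{\nu_{j-1}}2+\frac{4L}B(E_j+E_{j-1}).\tag{6}
$$

Solving these recursions gives the convergence rate.

**Theorem 1 (Convergence).** *Under Assumptions 1 and 2, if $B\ge C\kappa\big(h+1+\log(1+LR/\sigma)\big)$, then*
$$
\mathbb E\,\mathcal E(w_{\rm root})\le\frac{12\sigma^2}{\mu B2^h}+\frac{\sigma^2}{16L\,8^h}.\tag{7}
$$
*The tree has fewer than $4B2^h$ sample positions, and changing one sample costs at most $6B(h+1)$ uploads.*

**Corollary 1 (Independent Clients).** *Let the $N$ objectives be drawn independently from a distribution satisfying Assumptions 1 and 2. Put $H_N=\log(N+LR/\sigma)$ and suppose $N\ge C\kappa H_N^{3/2}$. Assign distinct clients to the sample positions. For suitable $h$ and $B$, TreeMR has expected excess population risk at most $97\sigma^2/(\mu N)$, and every replacement costs $\mathcal O(\kappa H_N^2)$ uploads.*

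The next theorem covers arbitrary populations.

**Theorem 2 (Cost of Exact Erasure).** *For $\varepsilon\le\sigma^2/L$, there is an $\varepsilon$-accurate, exactly erasing protocol with*
$$
Q\le C\min\Big\{\frac{\kappa\Lambda}NH^2,\ \big(N+\sqrt{N\kappa}\big)H\Big\}.\tag{8}
$$
*TreeMR attains the first term, with $\mathcal O(\Lambda H)$ uploads for initialization. Retraining attains the second.*

**Comparison to Sequential Training.** Stochastic gradient descent reaches accuracy $\varepsilon$ with about $\Lambda$ samples, and changing a typical sample invalidates a constant fraction of the run. TreeMR uses the same number of samples up to a logarithm, but changing one invalidates only $\widetilde{\mathcal O}(\kappa)$ uploads.

## 5 Lower Bounds

### 5.1 Setup

Throughout this section, $\mathcal W=\mathbb R^d$ and
$$
N\ge4,\qquad\kappa\ge3,\qquad\varepsilon\le\frac{a\sigma^2}L,\qquad
R^2\ge\max\Big\{\frac{\sigma^2}{\mu^2N},\frac\varepsilon{a\mu}\Big\},\qquad d\ge(N\kappa)^C.\tag{9}
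$$
In particular, $\kappa\le a\Lambda$. Define
$$
N'=\lfloor N/4\rfloor,\qquad K=\frac\kappa6,\qquad n=\min\{N,a\Lambda\},\qquad k=\min\Big\{N',\Big\lceil\frac{aK\Lambda}n\Big\rceil\Big\},
$$
$$
p=\frac{\lfloor N'/k\rfloor}N,\qquad\beta=pK,\qquad J=\max\{1,\lfloor\sqrt\beta\rfloor\},\qquad s=\frac\sigma3,\qquad r=\frac{2s}{\sqrt n}.
$$

Let $D$ be an integer of size $(N\kappa)^{C'}$, where $C'$ is a sufficiently large constant. The model $w$ has blocks $x$ and $z_{\ell j}$ in $\mathbb R^D$, for $\ell\in[k]$ and $j\in[J]$. Any further coordinates enter only through $\frac\mu2\|w\|^2$. Draw independently:

- Haar-distributed orthogonal $D\times D$ matrices $U_{\ell j}$;
- a vector $\theta\sim\mathcal N(0,s^2I/(nD))$;
- vectors $\xi_i\sim\mathcal N(0,I/D)$ for $i\in[2N']$.

Put $b_i=\theta+s\xi_i$ and $\Pi_\ell=U_{\ell J}\cdots U_{\ell1}$.

For $A\subseteq[2N']$ with $|A|\ge N'$, the population $S_A$ is defined as follows. Each slot $i\in A$ holds a *source*, with objective $\frac\mu2\|w\|^2-\langle b_i,x\rangle$. Outside $[2N']$ there are $k$ *groups* of $pN$ slots each. A client in group $\ell$ has objective $\frac\mu2\|w\|^2+\phi_\ell(w)$, where
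$$
\phi_\ell(w)=\frac{\mu K}2\sum_{j=1}^J\|U_{\ell j}z_{\ell,j-1}-z_{\ell j}\|^2,\qquad z_{\ell0}:=\frac x{\sqrt K}.\tag{10}
$$
All other slots are empty. We write $\bar b=\frac1N\sum_{i\in A}b_i$.

### 5.2 Results and Analysis

The minimizer contains the average of the sources, rotated by each group's private matrices.

**Lemma 3 (Properties of the Population).** *The objectives in $S_A$ satisfy Assumption 1, and the following hold.*

*(a) The minimizer has $z^*_{\ell J}=\lambda\Pi_\ell\bar b$, where $\lambda>0$ is deterministic, does not depend on $A$, and satisfies $2\varepsilon/(\mu k\lambda^2)\le s^2/(400n)$.*

*(b) If $\|b_i\|\le2s$ for all $i\in A$ and $\|\bar b\|\le r$, then Assumption 2 holds.*

*(c) We have $knJ\ge c\min\{\kappa\Lambda,\ N(N+\sqrt{N\kappa})\}$. If $\kappa\le N$, then $J=1$.*

For a model $w$, let $u_\ell(w)$ be the projection of $\Pi_\ell^\top z_{\ell J}/(\lambda r)$ onto the unit ball. We call the pair $(\ell,i)$ a *trace* in $w$ if
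$$
|\langle u_\ell(w),\xi_i\rangle|>\rho:=\frac1{28N}.
$$
An accurate model that does not reveal its history must carry many traces.

**Lemma 4 (Bound for the Number of Traces).** *For an $\varepsilon$-accurate protocol, the model $w^\circ$ published after initialization on $S_A$ satisfies*
$$
\sum_{\ell\in[k]}\sum_{i\in A}\Pr\big((\ell,i)\text{ is a trace in }w^\circ\big)\ge c_1kn,\qquad c_1:=\frac1{6272}.
$$

The server learns about $U=U_{\ell j}$ only through uploads from group $\ell$. Each such upload depends on $U$ through two products $Uy$ and $U^\top y'$, where $y,y'$ are determined by the point sent. The *explored space* of $U$ is the span of all the vectors $y$ and $U^\top y'$ so far. Below, $P_V$ denotes orthogonal projection onto $V$.

**Lemma 5 (Unexplored Directions).** *Suppose the groups make at most $T\le D/4$ uploads, and put $\delta=\sqrt{4T/D}$. At any stopping time, condition on all randomness other than $U$ and on the products with $U$ revealed so far. Let $V$ be the explored space of $U$. For a vector $y$ and a subspace $Y$ of dimension at most $2T$, both determined by this conditioning,*
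$$
\mathbb E\|P_YU(I-P_V)y\|^2\le\delta^2\|y\|^2.
$$

Creating a new trace, or removing an old one while keeping the others, therefore requires uploads. This gives the main lower bound.

**Theorem 3 (Optimality).** *Under (9), every $\varepsilon$-accurate, approximately erasing protocol satisfies the following.*

*(i) Its replacement cost obeys*
$$
Q\ge c\min\Big\{\frac{\kappa\Lambda}N,\ N+\sqrt{N\kappa}\Big\}.
$$

*(ii) If $\kappa\le N$, some history consisting of an initialization and $\lfloor N/4\rfloor$ deletions takes at least $c\min\{\kappa\Lambda,N^2\}$ uploads in total, in expectation.*

Theorem 2 matches both parts within a factor $\mathcal O(H^2)$. Regularization carries the result over to convex objectives.

**Corollary 2 (Convex Objectives).** *Replace Assumption 1 by convexity and $L$-smoothness, and let Assumption 2 hold at some minimizer. Suppose $\sigma R/\sqrt N\le\varepsilon\le a\min\{\sigma^2/L,\ LR^2/3\}$. Then there is an $\varepsilon$-accurate, exactly erasing protocol with*
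$$
Q=\widetilde{\mathcal O}\Big(\frac{L\sigma^2R^4}{N\varepsilon^3}\Big).
$$
*For $\mathcal W=\mathbb R^d$ and $d\ge N^C$, this is optimal up to logarithms, even under approximate erasure. At $\varepsilon=\sigma R/\sqrt N$, the cost is $\widetilde\Theta(\sqrt N\,LR/\sigma)$.*

*For independent clients, fixed $L,\sigma,R$ and large $N$, the same cost suffices for excess population risk $\mathcal O(\sigma R/\sqrt N)$.*

## 6 Conclusion

For smooth strongly convex FL, a client's contribution can be removed completely, including its effect on other clients, with $\widetilde{\mathcal O}(\kappa\sigma^2/(\mu N\varepsilon))$ uploads. Under the conditions of Theorem 3, no protocol improves on the better of TreeMR and retraining by more than logarithmic factors.

The accuracy and expected-cost guarantees assume that requests do not depend on the seed and that sampled clients eventually respond. The optimal cost remains open for adaptive requests, for nonconvex objectives and in low dimension.

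## References

Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. *JMLR*, 18, 2018.

Anonymous. MR.AsyncFL: Staleness-aware aggregation for asynchronous federated learning via model replacement. Manuscript under review.

L. Bourtoule et al. Machine unlearning. In *IEEE Symposium on Security and Privacy*, 2021.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

R. Frostig, R. Ge, S. Kakade, and A. Sidford. Competing with the empirical risk minimizer in a single pass. In *COLT*, 2015.

A. Ginart, M. Guan, G. Valiant, and J. Zou. Making AI forget you: Data deletion in machine learning. In *NeurIPS*, 2019.

R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NeurIPS*, 2013.

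I. Mavrothalassitis, S. Skoulakis, L. Dadi, and V. Cevher. Efficient continual finite-sum minimization. In *ICLR*, 2024.

K. Mishchenko, F. Iutzeler, and J. Malick. A distributed flexible delay-tolerant proximal gradient algorithm. *SIAM Journal on Optimization*, 30(1), 2020.

M. Naor and V. Teague. Anti-persistence: History independent data structures. In *STOC*, 2001.

S. Neel, A. Roth, and S. Sharifi-Malvajerdi. Descent-to-delete: Gradient-based methods for machine unlearning. In *ALT*, 2021.

L. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *ICML*, 2017.

S. Rangan, P. Schniter, and A. Fletcher. Vector approximate message passing. *IEEE Transactions on Information Theory*, 65(10), 2019.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NeurIPS*, 2013.

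A. Sekhari, J. Acharya, G. Kamath, and A. Suresh. Remember what you want to forget: Algorithms for machine unlearning. In *NeurIPS*, 2021.

Y. Tao et al. One-shot federated model editing for device dynamics at the edge. arXiv:2610.35212, 2026.

E. Ullah and R. Arora. From adaptive query release to machine unlearning. In *ICML*, 2023.

E. Ullah, T. Mai, A. Rao, R. Rossi, and R. Arora. Machine unlearning via algorithmic stability. In *COLT*, 2021.

M. Van Waerebeke, M. Lorenzi, G. Neglia, and K. Scaman. When to forget? Complexity trade-offs in machine unlearning. In *ICML*, 2025.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*, 2016.

C. Xie, S. Koyejo, and I. Gupta. Asynchronous federated optimization. arXiv:1903.03934, 2019.

Y. Zhang, J. Duchi, and M. Wainwright. Communication-efficient algorithms for statistical optimization. *JMLR*, 14, 2013.

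## A Proof of Lemma 1

The formula for the mean follows from (3). Put $\psi(z)=\nabla f(z)-\nabla f(w^*)$. Convexity and smoothness give
$$
\|\psi(z)\|^2\le2L\big(f(z)-f(w^*)-\langle\nabla f(w^*),z-w^*\rangle\big),
$$
so $\mathbb E\|\psi(z)\|^2\le2L\mathcal B(z)$. By optimality of $w^*$, we also have $\mathcal B\le\mathcal E$ on $\mathcal W$.

Up to a vector that does not depend on $f$, the estimator $G_v(z;f)$ equals $\psi(z)+(\nabla f(w^*)-\nabla F(w^*))$ at a leaf, and $\psi(z)-\frac12(\psi(w_u)+\psi(w_{u'}))$ at any other node. Bounding the variance by the second moment and using $\|y+y'\|^2\le2\|y\|^2+2\|y'\|^2$ proves both cases. □

## B Proof of Lemma 2

Condition on the children of $v$. Write $d_t=\|z_t-w^*\|$ and $\zeta_t=G_v(z_t;f_{t+1})-\nabla F(z_t)$. The projection in (4) gives
$$
\langle\nabla F(z_t)+\zeta_t,\ z_{t+1}-w^*\rangle\le\frac{d_t^2-d_{t+1}^2-\|z_{t+1}-z_t\|^2}{2\eta}.
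$$
Smoothness and strong convexity give
$$
\mathcal E(z_{t+1})\le\langle\nabla F(z_t),z_{t+1}-w^*\rangle-\frac\mu2d_t^2+\frac L2\|z_{t+1}-z_t\|^2.
$$
We combine these with $-\langle\zeta_t,z_{t+1}-z_t\rangle\le\eta\|\zeta_t\|^2+\|z_{t+1}-z_t\|^2/(4\eta)$ and $\eta\le1/(2L)$ to obtain
$$
\mathcal E(z_{t+1})\le\frac{d_t^2-d_{t+1}^2}{2\eta}-\frac\mu2d_t^2-\langle\zeta_t,z_t-w^*\rangle+\eta\|\zeta_t\|^2.
$$
Take expectations, apply Lemma 1, and use $-\langle\bar e_v,z_t-w^*\rangle\le\mu d_t^2/4+\|\bar e_v\|^2/\mu$. With $Z=(1/\mu+\eta)\|\bar e_v\|^2+\eta V_v$, this yields
$$
\mathbb E\,\mathcal E(z_{t+1})\le\frac{q\,\mathbb Ed_t^2-\mathbb Ed_{t+1}^2}{2\eta}+\frac{\mathbb E\,\mathcal B(z_t)}{16}+Z.
$$

Multiply by $q^{-(t+1)}$ and sum over $0\le t<B$. Since $q^{-1}\le2$, $\mathcal B(0)\le LR^2/2$ and $\mathcal B\le\mathcal E$,
$$
\frac78\sum_{t=1}^Bq^{-t}\,\mathbb E\,\mathcal E(z_t)\le\Big(32+\frac1{16}\Big)LR^2+Z\sum_{t=1}^Bq^{-t}.
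$$
The weights sum to at least $q^{-B}\ge e^{B/(128\kappa)}$. Jensen's inequality therefore gives
$$
\mathbb E[\mathcal E(w_v)\mid\text{children}]\le\tau+\frac{2\|\bar e_v\|^2}\mu+\frac{V_v}{32L}.\tag{11}
$$

The last $B$ samples are independent of $w_v$ and of the children. By Lemma 1, $e_v-\bar e_v$ has conditional mean zero, and so
$$
\mathbb E\|e_v\|^2\le\mathbb E\|\bar e_v\|^2+\frac{4L\,\mathbb E\,\mathcal E(w_v)+\mathbb EV_v}B.\tag{12}
$$
Induction on the height shows that $\mathbb Ee_v=0$ at every node. Sibling subtrees use independent samples. Hence at height $j\ge1$ we have $\mathbb E\|\bar e_v\|^2=\nu_{j-1}/2$ and $\mathbb EV_v=4LE_{j-1}$. Substituting these values, or the leaf values, into (11) and (12) proves the lemma. □

## C Proof of Theorem 1 and Corollary 1

**Theorem 1.** For a large enough constant, the condition on $B$ implies
$$
B\ge144\kappa(h+1),\qquad e^{B/(128\kappa)}\ge37\Big(\frac{LR}\sigma\Big)^2\frac B\kappa\,2^h.
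$$
The second inequality says that $\tau\le\sigma^2/(\mu B2^h)$. Unrolling the recursion for $\nu_j$ gives
$$
2^j\nu_j\le\frac1B\Big(2\sigma^2+12L\sum_{i=0}^j2^iE_i\Big).\tag{13}
$$
We prove by induction that, for $j\le h$,
$$
E_j\le\frac{\sigma^2}{16L\,8^j}+\frac{12\sigma^2}{\mu B2^j}.
$$
The case $j=0$ follows from Lemma 2. If the bound holds below height $j$, then
$$
12L\sum_{i<j}2^iE_i\le\sigma^2+\frac{144\kappa j\sigma^2}B\le2\sigma^2.
$$
Thus (13) gives $\nu_{j-1}\le8\sigma^2/(B2^j)$, and (6) gives
$$
E_j\le\frac{\sigma^2}{16L\,8^j}+(1+3+8)\frac{\sigma^2}{\mu B2^j}.
$$
This proves (7). The tree has $2^{h+1}-1$ nodes, and a sample affects only its own node and at most $h$ ancestors, which gives the two counts. □

**Corollary 1.** Take $B=\lceil C\kappa H_N\rceil$ and the largest $h$ with $4B2^h\le N$. Distinct clients are independent samples, so Theorem 1 applies. Since $B2^h>N/8$, the bound (7) is at most
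$$
\frac{96\sigma^2}{\mu N}+\frac{32B^3\sigma^2}{LN^3}.
$$
The hypothesis on $N$ ensures $N^2\ge32B^3/\kappa$, so the second term is at most $\sigma^2/(\mu N)$. Each client occupies at most one position, so a replacement costs at most $6B(h+1)=\mathcal O(\kappa H_N^2)$. □

## D Proof of Theorem 2

The hypothesis on $\varepsilon$ means that $\Lambda\ge\kappa$. Take $B=\lceil C\kappa H\rceil\ge24\kappa$, and let $h\ge0$ be the smallest integer with $8^h\ge\Lambda/\kappa$ and $B2^h\ge24\Lambda$. Then
$$
h+1\le2+\log_2(\Lambda/\kappa),\qquad B2^h\le48\Lambda+2B(\Lambda/\kappa)^{1/3}.
$$
Theorem 1 applies and gives error at most $\varepsilon/2+\varepsilon/16$. Initialization takes at most $12B2^h=\mathcal O(\Lambda H)$ uploads.

A given slot occupies at most $4B2^h/N$ positions in expectation. Therefore
$$
Q\le\frac{24B^22^h(h+1)}N\le\frac CN\Big(\kappa\Lambda H^2+\kappa^2H^2(\Lambda/\kappa)^{1/3}\big(2+\log_2(\Lambda/\kappa)\big)\Big)\le\frac{C\kappa\Lambda H^2}N.
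$$

For the second term of (8), discard the state after each replacement and retrain with the same seed. One projected full-gradient step from $0$, with step size $1/L$, gives a gap of at most $LR^2/2$. Katyusha (Allen-Zhu, 2018) minimizes an average of $N$ convex $L$-smooth functions plus a $\mu$-strongly convex proximable term. It reduces a gap $\Delta$ to $\varepsilon$ in expectation with $\mathcal O((N+\sqrt{N\kappa})\log(2+\Delta/\varepsilon))$ gradient evaluations. We apply it with the proximable term equal to $\frac\mu2\|w\|^2$ plus the indicator of $\mathcal W$. Finally, $LR^2/\varepsilon=(LR/\sigma)^2\Lambda/\kappa$, so the logarithm is $\mathcal O(H)$. □

## E Proof of Lemma 3

The function $\phi_\ell$ is a convex quadratic form, bounded above by $\mu\|x\|^2+2\mu K\sum_j\|z_{\ell j}\|^2$. Its Hessian thus has norm at most $\mu\max\{2,4K\}=2L/3$. Since $\mu\le L/3$, Assumption 1 holds. Below we use $N'\ge N/7$ and $1/(14k)\le p\le1/(4k)$.

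**(a)** The global objective is $\frac\mu2\|w\|^2+p\sum_\ell\phi_\ell(w)-\langle\bar b,x\rangle$. Define $1=t_0>t_1>\dots>t_J>0$ by
$$
\beta(t_{j-1}-t_j)=\sum_{i=j}^Jt_i,\qquad j\in[J],
$$
solving backward from $t_J$ and then normalizing. Substitution shows that the gradient vanishes at
$$
x^*=\frac{\bar b}{\mu\big(1+kp(1-t_1)\big)},\qquad z^*_{\ell j}=\frac{t_j}{\sqrt K}\,U_{\ell j}\cdots U_{\ell1}x^*.
$$
Since $t_{j-1}\le(1+J/\beta)t_j$, we have $t_J\ge(1+J/\beta)^{-J}\ge\min\{\beta,1\}/3$. Hence $\lambda\ge\min\{\beta,1\}/(6\mu\sqrt K)$, and
$$
\frac{2\varepsilon}{\mu k\lambda^2}\le\frac{72\mu\varepsilon K}{k\min\{\beta,1\}^2}.\tag{14}
$$
There are two cases.

- If $K\le N'$, then $K\le k\le2aK\Lambda/n$ and $K/(14k)\le\beta\le1/4$.
- If $K>N'$, then $k=N'$ and $\beta=K/N>1/7$, while $K\le a\Lambda/6$.

Using $\mu\varepsilon\Lambda=\sigma^2$, the right side of (14) is in both cases at most $3\cdot10^4a\sigma^2/n\le s^2/(400n)$.

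**(b)** Strong convexity gives $\|w^*\|\le\|\bar b\|/\mu\le\sigma/(\mu\sqrt n)\le R$.

Next, $\|\nabla_x\phi_\ell(w^*)\|=\mu(1-t_1)\|x^*\|\le\|\bar b\|$. Stationarity gives $\nabla_{z_{\ell j}}\phi_\ell(w^*)=-\mu z^*_{\ell j}/p$, so
$$
\sum_j\|\nabla_{z_{\ell j}}\phi_\ell(w^*)\|^2\le\frac{Jt_1^2}{\beta p}\|\bar b\|^2\le\min\{K,1/p\}\,\|\bar b\|^2\le n\|\bar b\|^2.
$$
The middle inequality uses $J=1$ and $t_1\le\beta$ when $\beta<1$, and $J\le\beta$ otherwise.

After the common term $\mu w^*$ is subtracted, every client gradient at $w^*$ has squared norm at most $\max\{4s^2,(1+n)r^2\}\le8s^2\le\sigma^2$. This bounds the variance.

**(c)** If $K\le N'$, then $J=1$, $\sqrt{N\kappa}=\mathcal O(N)$, and
$$
kn\ge\min\{N'n,aK\Lambda\}\ge\min\{N'N,aK\Lambda\}.
$$
If $K>N'$, then $\kappa\ge6N/7$, $n\ge6N/7$, $k\ge N/7$ and $J\ge\frac12\sqrt{K/N}$. Both cases give the stated bound. If $\kappa\le N$, then $\beta<1$ in both cases, so $J=1$. □

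## F Proof of Lemma 4

Write $u_\ell=u_\ell(w^\circ)$. The Gaussian vectors $b_i$ and $\bar b$ are isotropic, with $\mathbb E\|b_i\|^2\le2s^2$ and $\mathbb E\|\bar b\|^2\le s^2/n$. The conditions of Lemma 3(b) therefore fail with probability at most $Ne^{-cD}$.

When they hold, accuracy gives $\mathbb E\|w^\circ-w^*\|^2\le2\varepsilon/\mu$, with the expectation over the seed. Projection onto the ball of radius $r$ does not increase the distance to $\bar b$. By Lemma 3(a), and by Cauchy–Schwarz on the failure event,
$$
\frac1k\sum_\ell\mathbb E\|ru_\ell-\bar b\|^2\le\frac{s^2}{400n}+\frac{Cs^2}n\sqrt{Ne^{-cD}}\le\frac{s^2}{196n}.
$$
Also $\mathbb E\|\theta\|^2=s^2/n$ and $\mathbb E\langle\bar b,\theta\rangle=|A|s^2/(Nn)\ge s^2/(7n)$. Hence
$$
\frac1k\sum_\ell\mathbb E\langle ru_\ell,\theta\rangle\ge\frac{s^2}{14n}.\tag{15}
$$

The centered vector $\theta-\frac sn\sum_{i\in A}\xi_i$ is jointly Gaussian with $(b_i)_{i\in A}$ and uncorrelated with each of them. It is therefore independent of these vectors, the matrices and the seed, which together determine $u_\ell$. So (15) yields
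$$
\sum_\ell\sum_{i\in A}\mathbb E\langle u_\ell,\xi_i\rangle=\frac ns\sum_\ell\mathbb E\langle u_\ell,\theta\rangle\ge\frac{k\sqrt n}{28}.\tag{16}
$$

The Gram matrix $\Gamma$ of the vectors $\xi_i$ satisfies $\mathbb E\|\Gamma-I\|_F^2\le N(N+1)/D\le1$. Thus $\mathbb E\|\Gamma\|\le2$, and
$$
\sum_\ell\sum_{i\in A}\mathbb E\langle u_\ell,\xi_i\rangle^2\le2k.
$$
Pairs that are not traces contribute at most $k|A|\rho\le k\sqrt n/56$ to (16). If $X$ is the expected number of traces, Cauchy–Schwarz gives $k\sqrt n/56\le\sqrt{2kX}$. Therefore $X\ge kn/6272$. □

## G Proof of Lemma 5

We use the standard conditioning argument for Haar matrices (see, e.g., Rangan et al., 2019). We claim that, given the revealed products, $U$ is known on $V$ and restricts to a uniformly random isometry from $V^\perp$ to $(UV)^\perp$.

This holds initially. Each new product involves a vector determined by the past. It reveals either nothing new, or the image of one direction of $V^\perp$, or the preimage of one direction of $(UV)^\perp$. By invariance of Haar measure, the isometry between the remaining complements is again uniform. The claim follows by induction, and it extends to stopping times by conditioning on their value.

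Consequently, $U(I-P_V)y$ is uniform on a sphere of radius at most $\|y\|$ in a space of dimension at least $D-2T$. Its projection onto $Y$ has second moment at most $2T\|y\|^2/(D-2T)\le\delta^2\|y\|^2$. □

## H Proof of Theorem 3

Put $T=\lceil N^2(N+\sqrt{N\kappa})/a\rceil$. In part (i) we may assume $Q\le N+\sqrt{N\kappa}$. In part (ii) we may assume that the expected total cost is at most $N^2$. Otherwise there is nothing to prove.

By Markov's inequality, the groups then make more than $T$ uploads with probability at most $a/N$ in each experiment below. We apply Lemma 5 to the run stopped just before their upload number $T+1$, and add $a/N$ to the failure probabilities.

### H.1 Part (i): Replacements

Let $A=[2N']$. For each $i\in A$, consider the history that starts with all slots empty and installs the clients of $S_A$ one at a time, with source $i$ last. Let $\pi_{\ell i}$ be the probability that $(\ell,i)$ is a trace in the final model of this history. We apply (2) to each realization of the population and then average. By Lemma 4,
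$$
\sum_{\ell,i}\pi_{\ell i}\ge\frac13\Big(c_1kn-\frac{ak}N\Big)\ge\frac{c_1kn}4.\tag{17}
$$

Fix $\ell$ and $i$. We show that this trace is unlikely unless group $\ell$ uploads at least $J$ times during the last replacement. Put $y_0=\xi_i$ and $y_j=U_{\ell j}y_{j-1}$, and define the following spaces.

- For $j\in[J]$, let $Y_j$ be the explored space of $U_{\ell j}$ just before the $j$-th request to group $\ell$ in the last replacement is answered. If there is no such request, take the explored space at the end.
- If group $\ell$ receives fewer than $J$ requests in the last replacement, let $Y_{J+1}$ be the span of the published block $z_{\ell J}$. Otherwise let $Y_{J+1}=\{0\}$.

The space $Y_1$ is determined before source $i$ is installed, so it is independent of $\xi_i$. Thus $\mathbb E\|P_{Y_1}y_0\|^2\le2T/D\le\delta^2$.

Now condition as in Lemma 5, with $U=U_{\ell j}$, at the time that defines $Y_j$. This determines $y_{j-1}$, and it also determines $Y_{j+1}$. Indeed, for $j<J$, that space depends only on $U_{\ell,j+1}$ and on the points sent up to and including the $j$-th request. For $j=J$, the conditioning tells us whether a $J$-th request occurs, and it determines the published model if none does. Moreover,
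$$
\|P_{Y_{j+1}}y_j\|\le\|P_{Y_j}y_{j-1}\|+\|P_{Y_{j+1}}U_{\ell j}(I-P_{Y_j})y_{j-1}\|.
$$
Since $\mathbb E\|y_{j-1}\|^2=1$, Lemma 5 and the triangle inequality in $L^2$ give
$$
\mathbb E\|P_{Y_{J+1}}y_J\|^2\le(J+1)^2\delta^2.
$$

If the group uploads fewer than $J$ times, then $|\langle u_\ell(w),\xi_i\rangle|\le\|P_{Y_{J+1}}y_J\|$. The probability of a trace together with fewer than $J$ uploads is therefore at most
$$
\frac{(J+1)^2\delta^2}{\rho^2}+\frac aN\le\frac{2a}N,
$$
by the choice of $D$. It follows that $Q\ge J\sum_\ell(\pi_{\ell i}-2a/N)$ for every $i$. Summing over $i$ and using (17) gives
$$
NQ\ge J\Big(\frac{c_1kn}4-2ak\Big)\ge c\,knJ.
$$
Lemma 3(c) completes the proof. □

### H.2 Part (ii): Deletions

Here $J=1$. Initialize on $S_{[2N']}$ and delete sources $i_1,\dots,i_{N'}$, sampled uniformly without replacement and independently of everything else. Let $A_t$ be the set of sources present just before deletion $t$. Let $w_t$ be the model published at that time, and put $u_{\ell t}=u_\ell(w_t)$.

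Let $X_\ell$ count the times $t$ at which $(\ell,i_t)$ is a trace in $w_t$. Given the earlier deletions, $i_t$ is uniform in $A_t$ and independent of $w_t$ and the objectives. As in (17), Lemma 4 and (2) give
$$
\mathbb E\sum_\ell X_\ell\ge N'\cdot\frac1{2N'}\cdot\frac{c_1kn}4=\frac{c_1kn}8.\tag{18}
$$

Let $u'_{\ell t}$ be the projection of $u_{\ell t}$ onto the explored space of $U_{\ell1}$ at the time $w_t$ is published. Let $\mathcal G$ be the event that, for all $\ell$, $t$ and $i$, we have $\|\xi_i\|\le2$ and
$$
|\langle u_{\ell t}-u'_{\ell t},\xi_i\rangle|\le\frac{\rho^2}{2\sqrt N},\tag{19}
$$
$$
|\langle u_{\ell t},\xi_i\rangle|\le\frac{\rho^2}{2\sqrt N}\qquad\text{whenever }i\notin A_t.\tag{20}
$$

Lemma 5, applied with $Y$ equal to the span of the published block $z_{\ell1}$, bounds the second moment in (19) by $\delta^2$.

For (20), a model $w^\circ$ trained from scratch on $S_{A_t}$ has $u_\ell(w^\circ)$ independent of the deleted vectors $\xi_i$. Its inner product with each of them has second moment at most $1/D$. We transfer the resulting tail bound to $w_t$ by applying (2) once for each $t$, to the union of the failure events over $\ell$ and $i$. The additive terms in (2) sum to at most $a/N$. Markov's inequality, a union bound and the choice of $D$ now give $\Pr(\mathcal G^c)\le3a/N$.

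Work on $\mathcal G$ and fix $\ell$. Let $T_\ell$ be the total number of uploads from group $\ell$, including initialization. The final explored space $Y$ of $U_{\ell1}$ has dimension at most $2T_\ell$. Put $y_t=P_Y\xi_{i_t}$, and define operators on $Y$ by
$$
M_t=\rho^4I+\sum_{j\le t}y_jy_j^\top.
$$

Suppose time $t$ is counted by $X_\ell$, and write $u'=u'_{\ell t}\in Y$. By (19) and (20),
$$
|\langle u',y_t\rangle|\ge\frac\rho2,\qquad u'^\top M_{t-1}u'\le2\rho^4.
$$
The determinant formula for a rank-one update and Cauchy–Schwarz give
$$
\frac{\det M_t}{\det M_{t-1}}=1+y_t^\top M_{t-1}^{-1}y_t\ge\frac{\langle u',y_t\rangle^2}{u'^\top M_{t-1}u'}\ge\frac1{8\rho^2}\ge\frac1\rho.
$$
At all other times this ratio is at least $1$. On the other hand, $\sum_t\|y_t\|^2\le4N'\le N$, so
$$
\frac{\det M_{N'}}{\det M_0}\le(1+N\rho^{-4})^{2T_\ell}\le\rho^{-10T_\ell}.
$$
Hence $X_\ell\le10T_\ell$ on $\mathcal G$.

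Since $\sum_\ell X_\ell\le kN$ always holds, (18) yields
$$
10\,\mathbb E\sum_\ell T_\ell\ge\frac{c_1kn}8-3ak\ge c\,kn.
$$
Some fixed realization of the population and the deletion order has at least this expected cost. Lemma 3(c) completes the proof. □

## I Proof of Corollary 2

**Upper bounds.** Add $\frac\mu2\|w\|^2$ to every objective, and let $w_\mu$ be the new minimizer. Comparison with $w^*$ gives $\|w_\mu\|\le R$ and $\mathcal E(w_\mu)\le\mu R^2/2$. The leaf case of Lemma 1 uses only convexity and smoothness. It shows that the gradient variance at $w_\mu$ is at most $2\sigma^2+2L\mu R^2$. For any model, the original gap exceeds the regularized gap by at most $\mu R^2/2$.

For problem (1), take $\mu=\varepsilon/R^2$. The variance is then at most $4\sigma^2$. Theorem 2, with target $\varepsilon/2$, applies with $\kappa=\mathcal O(LR^2/\varepsilon)$ and $\Lambda=\mathcal O(\sigma^2R^2/\varepsilon^2)$, and gives the stated cost.

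For independent clients, take $\mu=\sigma/(R\sqrt N)$, so that $\kappa=1+\sqrt N\,LR/\sigma$. For large $N$, the variance is at most $4\sigma^2$ and Corollary 1 applies.

**Lower bound.** Restrict to $\mu$-strongly convex objectives with $\mu=\varepsilon/(aR^2)$. The range of $\varepsilon$ gives $3\le\kappa\le a\Lambda\le a^2N$, and all conditions in (9) hold. In this range $\kappa\Lambda/N\le N$, so Theorem 3(i) gives
$$
Q\ge\frac{c\,\kappa\Lambda}N=\frac{c\,a^2L\sigma^2R^4}{N\varepsilon^3}.\qquad\square
$$
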